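\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}
\begin{document}

\title{Minimax Testing of Arbitrary Conic Constraints in Multivariate Varying-Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In genetic studies with many phenotypes, varying-coefficient models are kept parsimonious by requiring the coefficient matrix to have low rank, few nonzero rows, or some other scale-invariant structure. We determine how well any such structure can be checked from data. To a closed cone $V$ we attach its order $M$, the number of moments needed to certify that a distribution is supported on $V$. For coefficients of smoothness $d>1/2$, the minimax rate for testing that the coefficient matrix lies in $V$ at every value of the index variable is $n^{-d/(2d+1-1/M)}$. This holds for every algebraic cone if violations must exceed a small fixed fraction of the signal. That margin cannot be dropped in general, but a multiscale test removes it for a class containing sparsity patterns, rank constraints and joint sparsity and rank constraints. For every cone that is not algebraic, $M=\infty$, and testing without a margin has the same exponent as estimation. For rank constraints we also find the exact rate with ultrahigh-dimensional covariates and diverging numbers of relevant covariates and responses.

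\vspace{0.5cm}
\noindent\textbf{Short title:} Testing conic constraints in VC models
\end{abstract}

\section{Introduction}

In an analysis of the Framingham Heart Study, \cite{lianma} regressed fifteen phenotypes on SNPs whose effects may change with the level of sedentary activity. Their fit rests on two assumptions: few SNPs matter, and they act through few latent factors. Many scientific questions about such data have the same form. At a given activity level, are there at most $r$ pathways? Are at most $s$ SNPs active? Does a SNP ever affect two traits at once, or in opposite directions? Since genetic effects are small, one needs to know how large they must be before these questions can be answered.

We observe $n$ independent copies of $(X,T,Y)\in\R^p\times[0,1]\times\R^q$ with
\begin{equation}\label{model}
Y=F(T)^TX+\epsilon,
\end{equation}
where $F$ is a $p\times q$ matrix function of smoothness $d$. Each question above asks whether $F(t)\in V$ for all $t$, where $V$ is a closed cone of matrices. Typically $V$ is neither convex nor smooth.

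Estimation under joint sparsity and rank constraints has been studied by \cite{bunea12}, \cite{lianma} and \cite{mamasun}, among others. For testing, two extreme cases are classical. If $V$ is a linear subspace, departures of size $n^{-2d/(4d+1)}$ can be detected \citep{ingster}. If $V$ is a half-line, testing is as hard as estimation up to logarithms, and the exponent is $d/(2d+1)$ \citep{juditsky}. Tests of the maximal rank of $F(t)$ were proposed by \cite{donald}. Optimal rates for the rank of a time-varying covariance matrix, where the noise is multiplicative, were obtained by \cite{reiss}. \cite{comminges} treat a null hypothesis given by one quadratic functional, rather than a constraint at every $t$. In parametric models, singularities of the null set are known to change limit distributions \citep{drton,dufour}. We know of no result that gives the nonparametric rate for a general cone.

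We show that the rate is governed by one invariant, the order $M\in\{2,4,\ldots,\infty\}$ of the cone, through
\begin{equation}\label{rate}
\rho_M(n)=n^{-d/(2d+1-1/M)}.
\end{equation}
The two classical cases are $M=2$ and $M=\infty$. For even $M$, (\ref{rate}) is the rate found by \cite{lns} for estimating the $L_M$ norm of a function. Here departures are always measured in $L_2$, and $M$ comes from the geometry of the null hypothesis. Our lower bounds use the moment matching method of that paper and of \cite{cailow}. Our statistic truncates a multilinear expansion along a hyperbolic cross, an idea used for integral functionals by \cite{kp} and \cite{robins}. We tilt the cross to avoid logarithmic losses, and weight it locally so that large values of $F$ inside $V$ do not mask small departures from $V$.

Section 2 defines the order, constructs the tests and states the general results. Section 3 combines the test with a screening step to handle rank constraints in ultrahigh dimension. Section 4 computes the order in examples, and Section 5 discusses what remains open. The proofs of the theorems are in the Appendices.

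\section{Testing with Piecewise Polynomials}

\subsection{Setup and Testing Approach}

In this section $p$ and $q$ are fixed. Let $\HH=\R^{p\times q}$, with the Frobenius norm $\|\cdot\|$, and let $\|F\|_k$ be the $L_k[0,1]$ norm of $\|F(t)\|$. A \emph{cone} is a closed set $V\ne\HH$ that contains $0$ and is invariant under multiplication by positive numbers. It is \emph{algebraic} if it is the common zero set of a family of real polynomials. A \emph{form} is a homogeneous polynomial. Put
$$\Delta(F)=\Big(\int_0^1\dist(F(t),V)^2dt\Big)^{1/2}.$$
For a fixed $\eta\ge0$ we test
\begin{equation}\label{hyp}
H_0:\Delta(F)=0\qquad\mbox{against}\qquad H_1:\Delta(F)\ge\rho+\eta\|F\|_\infty .
\end{equation}
The case $\eta=0$ is the usual $L_2$ separation. A margin $\eta>0$ disregards violations that are a negligible fraction of the signal.

\begin{defi}
The order $M(V)$ is the least integer $k$ with the following property. If two finitely supported probability measures $\mu_0,\mu_1$ on $\HH$ have the same moments up to degree $k$ and $\mu_0(V)=1$, then $\mu_1(V)=1$. If there is no such $k$, then $M(V)=\infty$.
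\end{defi}

\begin{prp}\label{order}
Let $V$ be a cone of order $M$.
\begin{itemize}
\item[(i)] $M$ is finite if and only if $V$ is algebraic, and then $M$ is even. If $V$ is the zero set of a nonnegative polynomial of degree $k$, then $M\le k$.
\item[(ii)] If no nonzero polynomial of degree at most $k$ vanishes on $V$ together with its gradient, then $M>k$.
\item[(iii)] If $M<\infty$, then for each $e>0$ there is a form $Q$ of degree $M$ with
\begin{equation}\label{dual}
Q\le0\mbox{ on }V,\qquad Q(x)\ge\dist(x,V)^M-e\|x\|^M\mbox{ on }\HH.
\end{equation}
\end{itemize}
\end{prp}
\textbf{Proof.} (i) The last statement follows by integrating the polynomial against $\mu_0$ and $\mu_1$. An algebraic set is the zero set of a sum of squares, so it has finite order. Conversely, let $M<\infty$, and let $x$ be a common zero of the polynomials of degree at most $M$ that vanish on $V$. On polynomials of degree at most $M$, evaluation at $x$ is then a linear combination of evaluations at points of $V$. Moving the negative terms to the side of $x$ and normalizing gives a pair $\mu_0,\mu_1$ as in the definition, so $x\in V$. Thus $V$ is algebraic. A polynomial vanishing on a ray vanishes on its line, so $V=-V$. Symmetrizing two measures removes their odd moments, so $M$ is even.

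(ii) Let $\Phi(x)$ list the monomials of degree at most $k$. By assumption, the values and first derivatives of $\Phi$ at some points $v_1,\ldots,v_l\in V$ span the whole space. Hence $(w_i,x_i)_i\mapsto\sum w_i\Phi(x_i)$ is a submersion at $(1/l,v_i)_i$; this is Terracini's classical argument. For $x\notin V$ and small $e>0$ we can therefore write $l^{-1}\sum\Phi(v_i)=e\Phi(x)+\sum w_i\Phi(x_i)$ with all $w_i>0$.

(iii) For $V=\{0\}$ take $\|x\|^M$. Otherwise let $x$ range over the unit sphere and $v$ over the unit vectors of $V$. The sets ${\rm conv}\{(x^{\otimes M},\dist(x,V)^M)\}$ and ${\rm conv}\{v^{\otimes M}\}\times[e,\infty)$ are disjoint. Indeed, on the sphere the moments of degree $M$ determine the lower even moments, so after symmetrization a common point would contradict the definition of $M$. Strict separation gives a form $P$ of degree $M$ and numbers $b,c$ with
$$P(x)+b\dist(x,V)^M<c<P(v)+be.$$
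Taking $x=v$ shows that $b>0$. Rescale so that $b=1$ and put $Q(x)=(c-e)\|x\|^M-P(x)$. \hfill$\Box$

\medskip
To remove the margin we need forms that vanish exactly on $V$ and obey a Harnack-type inequality.

\begin{defi}
A cone of finite order $M$ is regular if there are nonzero, nonnegative forms $Q_1,\ldots,Q_l$ of degree $M$ vanishing on $V$, and a constant $C$, such that for every $x\notin V$ some $Q_i$ satisfies
\begin{equation}\label{harnack}
\max\{Q_i(y):\|y-x\|\le\dist(x,V)\}\le CQ_i(x).
\end{equation}
\end{defi}

\subsection{Computational Algorithm}

Let $\ell$ be the largest integer below $d$. Let $\cS_k$ be the space of functions that are polynomials of degree at most $\ell$ on each of $k$ equal cells of $[0,1]$. For a cone of finite order $M$ the tests are as follows. The parameter $\kappa$ equals $1$ until Section 3.
\begin{enumerate}
\item Set
$$N=\lceil(n/\kappa)^{1/(2d+1)}\rceil,\quad J=\Big\lceil\frac{\log_2N}{2Md+M-1}\Big\rceil,\quad a=N^{-d},\quad\delta=2^{-Jd},$$
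$$\cJ=\Big\{{\bf j}\in\{0,1,\ldots\}^M:\ \sum_i(j_i-J)\le\tfrac12\max_i(j_i-J)\Big\}.$$
\item Split the sample into $M+1$ folds of nearly equal size. On fold $i$, let $\hat F^{(i)}_k$ be the least squares estimator of $F$ with entries in $\cS_k$. Fold $0$ supplies the pilot $\tilde F=\hat F_N^{(0)}$. For $1\le i\le M$ put $D_0^{(i)}=\hat F_N^{(i)}$ and $D_j^{(i)}=\hat F^{(i)}_{N2^j}-\hat F^{(i)}_{N2^{j-1}}$, $j\ge1$.
\item For a form $Q(x)=B(x,\ldots,x)$, with $B$ symmetric and $M$-linear, and a weight function $\omega$, let
\begin{equation}\label{U}
U(Q,\omega)=\sum_{{\bf j}\in\cJ}\int_0^1\omega(t)\,B\big(D^{(1)}_{j_1}(t),\ldots,D^{(M)}_{j_M}(t)\big)\,dt.
\end{equation}
\item If $\eta>0$, take $Q$ from (\ref{dual}) with $e=\eta^M/2$, and reject for large values of
$$W_1=\delta^{-M}U\big(Q,(a+\|\tilde F\|_{2M})^{-M}\big).$$
\item If $\eta=0$ and $V$ is regular, put $w_i(x)=\sum_{k=1}^Ma^k\|\nabla^kQ_i(x)\|$, $\tilde w_i(t)=w_i(\tilde F(t))$ and $\tilde H(t)=1+\dist(\tilde F(t),V)/a$. With $\psi(u)=\min(u^4,u^2/\delta^2)$, reject for large values of
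\begin{equation}\label{W2}
W_2=\delta^{-M}\sum_{i=1}^lU(Q_i,1/\tilde w_i)+\int_0^1\psi(\tilde H(t))\,dt.
\end{equation}
\end{enumerate}
Here $a$ is the estimation rate and $\delta$ is the factor gained by testing. Step 1 gives
\begin{equation}\label{tuning}
\kappa N/n\asymp a^2,\qquad 2^{(M-1)J}/N\asymp\delta^{2M},\qquad a\delta\asymp\rho_M(n/\kappa).
\end{equation}
Every ${\bf j}\in\cJ$ has $\max_i j_i\le(2M-1)J$. So (\ref{U}) has $O((\log n)^M)$ terms, and for $d>1/2$ its finest partition has $O(N^2)$ cells. Several resolutions are used because smoothing moves a function with values in $V$ out of $V$, by as much as the departure to be detected. The weights $w_i$ are a variant of the temperate weights of \citet[Chapter 10]{hormander}.

\subsection{Asymptotic Analysis}

Fix $d>1/2$ and $L\ge2$. The model consists of all distributions satisfying (\ref{model}) and the following conditions.
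\begin{itemize}
\item[(c1)] $T$ has a density $\pi$ with $1/L\le\pi\le L$ on $[0,1]$.
\item[(c2)] For unit vectors $u$, $E[(u^TX)^2|T]\ge1/L$ and $E[\exp\{(u^TX)^2/L^2\}|T]\le2$.
\item[(c3)] $E[\exp(v^T\epsilon)|X,T]\le\exp(L\|v\|^2/2)$ for all $v\in\R^q$.
\item[(c4)] $\|F^{(k)}\|_\infty\le L$ for $0\le k\le\ell$, and $\|F^{(\ell)}(t)-F^{(\ell)}(t')\|\le L|t-t'|^{d-\ell}$.
\end{itemize}
The design distribution is unknown and need not be smooth. The errors may be heteroscedastic and correlated across responses.

Let $R_n(\rho)$ be the infimum, over tests of (\ref{hyp}), of the sum of the two maximal error probabilities. We call $\rho_n$ the \emph{separation rate} if
$$\lim_{A\to\infty}\limsup_nR_n(A\rho_n)=0\qquad\mbox{and}\qquad\lim_{A\downarrow0}\liminf_nR_n(A\rho_n)=1.$$

\begin{thm}\label{all} (Arbitrary cones) Assume (c1)--(c4), and let $V$ be any cone.
\begin{itemize}
\item[(i)] If $V$ is algebraic, of order $M$, there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ the separation rate is $\rho_M(n)$. It is attained by $W_1$. The lower bound also holds for $\eta=0$.
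\item[(ii)] If $V$ is not algebraic and $\eta=0$, then $R_n(n^{-b})\to0$ for $b<d/(2d+1)$, and $R_n(n^{-b})\to1$ for $b>d/(2d+1)$.
\end{itemize}
\end{thm}

\begin{thm}\label{reg} (No margin for regular cones) Assume (c1)--(c4), and let $V$ be regular of order $M\ge4$. For $\eta=0$ the separation rate is $\rho_M(n)$, and it is attained by $W_2$.
\end{thm}

The lower bounds hold for each fixed design satisfying (c1) and (c2), with standard normal errors. The case $M=2$ left out of Theorem \ref{reg} is the classical one: Proposition \ref{order}(ii), applied within the span of $V$, shows that a cone of order two is a linear subspace.

\section{Rank Testing after Screening}

We now let $p$, $q$ and the number $s$ of relevant covariates grow with $n$, and consider rank constraints. With $P$ ranging over the orthogonal projections of rank $r$ in $\R^q$, put
$$\Delta_r(F)^2=\int_0^1\min_P\|F(t)(I-P)\|^2dt,\qquad\bar\Delta_r(F)^2=\min_P\int_0^1\|F(t)(I-P)\|^2dt.$$
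The first vanishes when there are at most $r$ factors at each $t$, with loadings that may change. The second vanishes when the loadings are constant, which is the model of \cite{lianma}. Define the screening rate
$$\varrho_n=\max\Big\{\Big(\frac{s\sqrt{q\log p}}{n}\Big)^{2d/(4d+1)},\ \sqrt{\frac{s\log p}{n}}\Big\}.$$
The model and the asymptotic regime are as follows.
\begin{itemize}
\item[(s1)] $F$ has at most $s$ nonzero rows. Conditions (c1), (c3) and (c4) hold, and (c2) holds for vectors with at most $2s$ nonzero entries.
\item[(s2)] Each $2s\times2s$ principal submatrix of $\Omega(t)=\pi(t)E[XX^T|T=t]$ satisfies (c4) in the operator norm.
\item[(s3)] $r\ge1$ is fixed, $\min(s,q)>r$, $p\ge s^3$, $p\to\infty$ and $\varrho_n\to0$.
\end{itemize}
Condition (s2) makes the marginal regression functions smooth. Note that (c4) bounds the total signal over all covariates and responses.

To screen, let $k=\lceil\varrho_n^{-1/d}\rceil$. For a set $A$ of covariates, let $\hat f_j^A$ and $\check f_j^A$, $j\in A$, be the rows of the least squares fits in $\cS_k$ that use only $A$, computed on two separate folds. Choose $\hat S$ to minimize, over sets $S$ of size $s$,
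$$\max_{A\supset S,\ |A|\le2s}\hat\theta(S,A),\qquad\hat\theta(S,A)=\sum_{j\in A\setminus S}\int_0^1\langle\hat f^A_j,\check f^A_j\rangle\,dt.$$
Weak covariates may be missed. This does not invalidate the test, because the matrix of marginal moments
$$G(t)=\pi(t)E[X_{\hat S}Y^T|T=t]=\Omega_{\hat S,\cdot}(t)F(t)$$
inherits either rank constraint from $F$, whatever $\hat S$ is. Imposing the rank on marginal regressions is the idea behind the reduced-rank screening of \cite{lianma}. On the remaining folds we test the rank of $G$, using the statistics specified in Appendix B.

\begin{thm}\label{high} Assume (s1)--(s3).
\begin{itemize}
\item[(i)] For testing $\Delta_r(F)=0$ against $\Delta_r(F)\ge\rho$, the separation rate is
$$\varrho_n+\Big(\frac{\sqrt{sq}}{n}\Big)^{\frac{2(r+1)d}{4(r+1)d+2r+1}}.$$
\item[(ii)] For testing $\bar\Delta_r(F)=0$ against $\bar\Delta_r(F)\ge\rho$, the separation rate is $\varrho_n$.
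\end{itemize}
\end{thm}

\begin{rmk}
No lower bound on the nonzero rows or singular values is assumed. With constant loadings, testing the rank is no harder than screening. With varying loadings and bounded $s$ and $q$, the unknown support costs nothing as long as $\log p=O(n^{2r/(4(r+1)d+2r+1)})$. The screening step examines $p^{O(s)}$ sets, so its cost is polynomial only for bounded $s$.
\end{rmk}

\section{Examples}

\subsection{Variable and Rank Selection}

\begin{prp}\label{examples}
\begin{itemize}
\item[(a)] Let $V=\{P=0\}$, where $P$ is a product of pairwise nonproportional irreducible forms $P_i$, each taking both signs. Then $M=2\deg P$. If $\nabla P_i\ne0$ at the nonzero real zeros of each $P_i$, then $V$ is regular.
\item[(b)] Let $\cA$ be a nonempty family of proper subsets of $\{1,\ldots,p\}$ that is closed under taking subsets. Let $m$ be the largest size of a minimal set outside $\cA$. The matrices whose set of nonzero rows is in $\cA$ form a regular cone of order $2m$.
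\item[(c)] For $1\le r<\min(p,q)$, the matrices of rank at most $r$ form a regular cone of order $2r+2$.
\item[(d)] If also $r\le s<p$, the matrices of rank at most $r$ with at most $s$ nonzero rows form a regular cone of order $2s+2$.
\end{itemize}
\end{prp}
\textbf{Proof.} (a) The form $P^2$ gives $M\le2\deg P$. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros \citep[Theorem 4.5.1]{bcr}. Suppose that $R$ and $\nabla R$ vanish on $V$. Then $R=P_iR_1$, and $P_i$ divides each entry of $R_1\nabla P_i$, so it divides $R_1$. Thus $P^2$ divides $R$, and Proposition \ref{order}(ii) applies. Under the gradient condition, compactness of the sphere gives $|P_i(x)|\asymp\dist(x,\{P_i=0\})\|x\|^{\deg P_i-1}$. On the ball in (\ref{harnack}), this distance and the norm at most double. So $P^2$ satisfies (\ref{harnack}).

(b)--(d) Restricting to a linear subspace cannot increase the order. Use, respectively, one column of a largest minimal set of rows, $r+1$ diagonal entries, and $s+1$ entries of one column. In each case $V$ becomes $\{\prod x_j=0\}$, and (a) gives the lower bound.

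For the upper bound, let $x_j$ be the rows of $x$ and $\sigma_1\ge\sigma_2\ge\cdots$ its singular values. In (b) use the forms $\prod_{j\in S}\|x_j\|^2$, with $S$ minimal outside $\cA$. In (c) use the elementary symmetric function of degree $r+1$ of the $\sigma_j^2$, which is a form comparable to $\prod_{j\le r+1}\sigma_j^2$. In (d) use both kinds. Multiply by powers of $\|x\|^2$ to equalize the degrees. The sum of the forms has zero set $V$, so Proposition \ref{order}(i) applies.

Row norms and singular values are $1$-Lipschitz. Hence (\ref{harnack}) holds whenever all factors of one product are at least a constant times $\dist(x,V)$. In (b), the rows of norm at least $\dist(x,V)/\sqrt p$ form a set outside $\cA$, which contains a minimal one. In (c), $\sigma_{r+1}\ge\dist(x,V)/\sqrt p$. In (d), keep the $s$ largest rows and then truncate the SVD. This shows that $x$ is at distance at least $\dist(x,V)/3$ from one of the two separate constraints. \hfill$\Box$

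\medskip
For $d=2$, a linear hypothesis has rate $n^{-4/9}$. The hypothesis $f_1f_2\equiv0$, that a SNP never affects two traits at once, has rate $n^{-8/19}$. So does orthogonality of the effect vectors of two SNPs. The hypothesis that at most two SNPs are active at each $t$ has rate $n^{-12/29}$, with or without a rank-one constraint. The hypothesis $f_1f_2\ge0$ is not algebraic and has rate $n^{-2/5+o(1)}$.

\subsection{Two Exceptional Cones}

The first example below shows that the order is not always twice the degree of the equations of $V$. The second shows that the margin in Theorem \ref{all}(i) cannot be dropped.

\begin{prp}\label{odd} Let $p=1$ and $q=3$.
\begin{itemize}
\item[(a)] The ten lines through $(\pm1,\pm1,\pm1)$ and the permutations of $(\pm1,\pm1,0)$ form a regular cone of order $6$, although no nonzero cubic form vanishes on them.
\item[(b)] The cone $\{y^2z=x^3\}$ has order $6$, but for $\eta=0$ it satisfies the conclusion of Theorem \ref{all}(ii).
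\end{itemize}
\end{prp}
\textbf{Proof.} (a) With $(u,v,w)=(x^2,y^2,z^2)$, the form of \cite{robinson} is
$$Q=(u-v)^2(u+v-w)+w(w-u)(w-v).$$
It is invariant under signed permutations, is nonnegative, and vanishes exactly on the ten lines. Expanding at $(1,1,1)$ and $(1,1,0)$ shows that $Q\asymp\dist(\cdot,V)^2$ on the sphere. This gives $M\le6$ and (\ref{harnack}). An invariant distribution on the sphere has its moments up to degree five determined by the mean of $x^4+y^4+z^4$. This function equals $1/3$ and $1/2$ on the two orbits in $V$. Their equal mixture therefore matches an orbit with value $5/12$, so $M=6$. Finally, the cubic forms vanishing on $V$ split under sign changes into multiples of $xyz$ and forms like $x(\alpha x^2+\beta y^2+\gamma z^2)$. Evaluation at $(1,1,1)$, $(1,1,0)$ and $(1,0,1)$ shows that these are zero.

(b) The order follows from Proposition \ref{examples}(a). The rest is proved at the end of Appendix A. \hfill$\Box$

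\section{Conclusion and Discussion}

The difficulty of checking a conic constraint on varying coefficients is determined by a finite-dimensional moment problem. The linear and one-sided hypotheses of classical theory are its two extremes, and the constraints used for variable and rank selection fill the range between them.

Several questions remain. For algebraic cones that are not regular, we have not determined the rate at $\eta=0$ in general; Proposition \ref{odd}(b) shows that singularities away from the origin can then matter. For cones that are not algebraic we give only the exponent. Our tests use the smoothness $d$, and in Section 3 the bound $s$. Their critical values depend on constants that we have not made explicit, and we have not studied them numerically.

\section*{Appendix A: Proof for Theorems \ref{all} and \ref{reg}}

The letters $c$ and $C$ denote positive constants, and all $O_p$ statements are uniform over the model. A random vector $\xi$ is subGaussian with proxy $v$ if $Ee^{\langle u,\xi\rangle}\le e^{v\|u\|^2/2}$ for all $u$. Tensors and multilinear forms carry the Hilbert--Schmidt norm. The kernel $\cK_k$ of the $L_2$ projection on $\cS_k$ satisfies $|\cK_k(t,t')|\le Ck$, and vanishes unless $t$ and $t'$ share a cell.

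\begin{lem}\label{ls}
Let $\cA$ be a family of sets of at most $u$ covariates, each containing all nonzero rows of $F$. Assume (c1), (c3), (c4), and (c2) for vectors supported on a member of $\cA$. Suppose $k(u+\log|\cA|+\log n)=o(n)$. For a fold of size proportional to $n$, the design has the following properties with probability $1-O(1/n)$, for all $A\in\cA$ and all cells $I$. First, $\|\sum_{T_i\in I}X_{iA}X_{iA}^T\|_{op}\le Cn/k$. Second, given the design, the least squares fit $\hat F$ on $A$ satisfies $\|E\hat F-F_A\|_\infty\le Ck^{-d}$, and $\hat F-E\hat F$ is subGaussian in $L_2$ with proxy $C/n$.
\end{lem}
\textbf{Proof of Lemma \ref{ls}.} Let $b(t)$ list the orthonormal polynomials of degree at most $\ell$ on $I$, so that $\|b(t)\|^2\le Ck$. Put $Z_i=b(T_i)\otimes X_{iA}$. Let $R$ be the Taylor remainder of $F_A$ on $I$, so that $\|R(t)\|\le Ck^{-d}$. Given $T_i\in I$, the vector $Z_i/\sqrt k$ has subGaussian tails in every direction, and its second moment matrix has eigenvalues in $[c,C]$. Also $k^{2d}\|R(T_i)^TX_{iA}\|^2$ has bounded subexponential norm, by summing over columns. Apply Chernoff's bound to the number of points in $I$, and then Bernstein's inequality and a net of the sphere. Outside an event of probability $Ce^{Cu-cn/k}$, the eigenvalues of $\sum_{T_i\in I}Z_iZ_i^T$ lie in $[cn,Cn]$ and
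$$\sum_{T_i\in I}\|R(T_i)^TX_{iA}\|^2\le Cnk^{-2d-1}.$$
Take a union bound over $I$ and $A$. The block of constant polynomials gives the first claim. The conditional mean of the coefficients differs from the Taylor coefficients by at most $Ck^{-d-1/2}$, which gives the bias bound. A unit linear functional of $\hat F-E\hat F$ equals $\sum v_i^T\epsilon_i$ with $\sum\|v_i\|^2\le C/n$, so (c3) gives the last claim. \hfill$\Box$

\medskip
The next two lemmas are stated so that they also serve in Appendix B. Let $n/\kappa\to\infty$. Let $G$ be a matrix function, and build the $D^{(i)}_j$ from $M$ independent families of estimators $\hat G_k$, with entries in $\cS_k$, such that
\begin{equation}\label{est}
\|E\hat G_k-G\|_\infty\le Ck^{-d},\qquad{\rm Var}\int\langle\Phi,\hat G_k\rangle\,dt\le C\|\Phi\|_2^2/n\quad\mbox{for all }\Phi.
\end{equation}
Let $Q(x)=B(x,\ldots,x)$, where $B$ is multilinear and need not be symmetric. We say that a positive function $w$ \emph{controls} $B$ if the following holds. Partition the arguments into $I_0,I_1,I_2$ with $I_1\cup I_2\ne\emptyset$. Put $x$ in the arguments $I_0$, and any matrices of norm at most one in $I_1$. Then the resulting multilinear form in the arguments $I_2$ (a number if $I_2=\emptyset$) has norm at most
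\begin{equation}\label{control}
Cw(x)\,a^{-|I_1|-|I_2|}\kappa^{|I_2|/2}.
\end{equation}
If $B$ is symmetric and $\kappa=1$, then $w(x)=\sum_{k=1}^Ma^k\|\nabla^kQ(x)\|$ controls $B$.

\begin{lem}\label{cross}
If (\ref{est}) holds and $w$ controls $B$, then for every bounded nonrandom $\omega\ge0$,
$$E\Big(U(Q,\omega)-\int\omega\,Q(G)\,dt\Big)^2\le C\delta^{2M}\int\omega^2w(G)^2dt.$$
\end{lem}
\textbf{Proof of Lemma \ref{cross}.} Write $z_i=j_i-J$, $\sigma=\sum z_i$ and $\mu=\max z_i$. On the closed cone $\{\sigma\le\mu/2\}\subset\R^M$ we have $\sigma-\mu<0$ unless $z=0$. This is clear if $\mu>0$, and otherwise $\sigma-\mu$ is the sum of the $M-1$ smallest of $M$ nonpositive numbers. On $\{\sigma\ge\mu/2\}$ we have $\sigma>0$ unless $z=0$, since $\mu\le0$ would give $\mu\ge\sigma\ge\mu/2$. By homogeneity and compactness, $\sigma-\mu\le-c\|z\|$ on the first cone and $\sigma\ge c\|z\|$ on the second. Therefore
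\begin{equation}\label{sums}
\sum_{{\bf j}\in\cJ}2^{(\sigma-\mu)/2}\le C,\qquad\sum_{{\bf j}\notin\cJ}2^{-d\sigma}\le C.
\end{equation}

For $j\le j^*=(2M-1)J$, write $D_j^{(i)}=1\{j=0\}G+b_j^{(i)}+\xi_j^{(i)}$. Here $b_j^{(i)}$ is nonrandom with $\|b_j^{(i)}\|_\infty\le Ca2^{-jd}$. The term $\xi_j^{(i)}$ is centered, has entries in $\cS_{N2^j}$, and has covariance operator at most $C/n$. Define $b^{(i)}_{j^*+1}=G-E\hat G^{(i)}_{N2^{j^*}}$ and $b_j^{(i)}=0$ for larger $j$. The same bound then holds for all $j$, and $\sum_jb_j^{(i)}=0$.

By independence, $EU$ is (\ref{U}) with each $D_j^{(i)}$ replaced by $1\{j=0\}G+b_j^{(i)}$. Summing over all ${\bf j}$ instead of over $\cJ$ would give $\int\omega Q(G)$. Since ${\bf 0}\in\cJ$, each omitted term has a factor $b_j^{(i)}$. By (\ref{control}) it is at most $C\delta^M2^{-d\sigma}\int\omega w(G)$ in absolute value. Now (\ref{sums}) bounds the bias.

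The difference $U-EU$ is a sum, over ${\bf j}\in\cJ$ and partitions with $I_2\neq\emptyset$, of terms
$$\zeta=\int\Big\langle g(t),\bigotimes_{i\in I_2}\xi^{(i)}_{j_i}(t)\Big\rangle dt,\qquad\|g(t)\|\le C\omega(t)w(G(t))(\kappa/a^2)^{|I_2|/2},$$
with $g$ nonrandom. Each $\zeta$ is a linear functional of a tensor product of independent random functions. The covariance of this product is the tensor product of their covariances. With $k_i=N2^{j_i}$, it follows that
\begin{align*}
E\zeta^2&\le Cn^{-|I_2|}\iint\langle g(t),g(t')\rangle\prod_{i\in I_2}\cK_{k_i}(t,t')\,dt\,dt'\\
&\le Cn^{-|I_2|}\,\frac{\prod_{i\in I_2}k_i}{\max_{i\in I_2}k_i}\int\|g\|^2dt,
\end{align*}
because the product of kernels vanishes unless $t,t'$ share a cell of the finest partition involved. The quantity $\sum_{i\in I}j_i-\max_{i\in I}j_i$ is nondecreasing in the set $I$. So by (\ref{tuning}),
$$E\zeta^2\le CN^{-1}2^{(M-1)J}2^{\sigma-\mu}\int\omega^2w(G)^2\le C\delta^{2M}2^{\sigma-\mu}\int\omega^2w(G)^2.$$
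Minkowski's inequality and (\ref{sums}) complete the proof. \hfill$\Box$

\begin{lem}\label{test}
Let $M\ge4$, assume (\ref{est}), and put $h(t)=\dist(G(t),V)/a$. Suppose the forms $Q_i\ge0$ vanish on $V$, their multilinear forms are controlled by $w_i$, and
\begin{equation}\label{size}
\sum_iQ_i(G)/w_i(G)\ge c\min(h,h^M).
\end{equation}
Suppose the pilots $\tilde w_i\ge ca^M$ and $\tilde H$ are independent of the $D^{(i)}_j$. Suppose also that $\tilde w_i/w_i(G)$ and $\tilde H/(1+h)$ lie in $[1/\Xi,\Xi]$, for a process $\Xi\ge1$ with $\sup_tE\Xi(t)^4\le C$. Then $W_2=O_p(1)$ if $h\equiv0$. In general, there are positive $Z_1,Z_2=O_p(1)$ such that
$$W_2\ge\big(\|h\|_2^2/\delta^2-1\big)/Z_1-Z_2.$$
\end{lem}
\textbf{Proof of Lemma \ref{test}.} By Lemma \ref{cross}, applied given the pilots,
$$W_2=\delta^{-M}\sum_i\int Q_i(G)/\tilde w_i+\int\psi(\tilde H)+O_p(1).$$
If $h\equiv0$, the sum vanishes and $\psi(\tilde H)\le\Xi^4$. In general, the first two terms add up to at least $c\int\Xi^{-4}g$, where $g=\delta^{-M}\min(h,h^M)+\psi(h)$. Checking the ranges $h\le\delta$, $\delta<h\le1$, $1<h\le1/\delta$ and $h>1/\delta$ shows that $g\ge h^2/\delta^2-1$. Finally, $\int\Xi^{-4}g\ge(\int g)^2/\int\Xi^4g$ by the Cauchy--Schwarz inequality, and $\int\Xi^4g=O_p(\int g)$. \hfill$\Box$

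\medskip
\textbf{Proof of the upper bounds.} Apply Lemma \ref{ls} with the single set $A=\{1,\ldots,p\}$ to the $O(\log n)$ resolutions used. This is allowed since they are $O(N^2)$ and $N^2\log n=o(n)$. Condition on a design for which all its conclusions hold. Then (\ref{est}) holds with $G=F$. Moreover, each moment of $\Lambda(t)=\|\tilde F(t)-F(t)\|/a$ is bounded uniformly in $t$. In particular $|\Delta(\tilde F)-\Delta(F)|=O_p(a)$, which gives the upper bound in Theorem \ref{all}(ii), and indeed the same bound for every cone.

For Theorem \ref{all}(i), the function $w(x)=(a+\|x\|)^M$ controls the form. Put $Z=(1+\|\Lambda\|_{2M})^M=O_p(1)$. The constant weight $\omega$ in $W_1$ satisfies
$$\|\omega w(F)\|_2\le Z,\qquad\omega\ge Z^{-1}(a+\|F\|_\infty)^{-M}.$$
Lemma \ref{cross} gives $W_1=\delta^{-M}\omega\int Q(F)+O_p(1)$. Under $H_0$ the integral is nonpositive. If $\Delta(F)\ge Aa\delta+\eta\|F\|_\infty$, then (\ref{dual}) and Jensen's inequality give
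$$\int Q(F)\ge(Aa\delta)^M+\tfrac12\eta^M\|F\|_\infty^M\ge c(A\delta)^M(a+\|F\|_\infty)^M$$
as soon as $A\delta\le\eta$. So $W_1\ge cA^M/Z-O_p(1)$. Choosing first a large critical value and then a large $A$ makes both errors as small as we wish.

For Theorem \ref{reg}, Taylor expansion of $\nabla^kQ_i$ gives $w_i(x+y)\le C(1+\|y\|/a)^Mw_i(x)$. Thus the pilots satisfy Lemma \ref{test} with $\Xi=C(1+\Lambda)^M$. All norms on polynomials of degree at most $M$ are equivalent, so (\ref{harnack}) implies $\|\nabla^kQ_i(x)\|\le CQ_i(x)\dist(x,V)^{-k}$. This gives (\ref{size}). If $\Delta(F)\ge Aa\delta$ then $\|h\|_2\ge A\delta$, and Lemma \ref{test} finishes the proof. \hfill$\Box$

\medskip
\textbf{Proof of the lower bounds.} Let $M$ now be any even integer with $2\le M\le M(V)$. There are $\mu_0,\mu_1$ with equal moments up to degree $M-1$ and $\mu_1(V)<\mu_0(V)=1$. By scaling and mixing, we may assume that both are supported in the unit ball and give mass at least $1/2$ to the origin. Fix a nonzero smooth function $0\le\phi\le1$ supported in $(0,1)$. Let $K=\lceil\rho_M(n)^{-1/d}\rceil$ and $\gamma=c_0K^{-d}$, and put
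\begin{equation}\label{prior}
F(t)=\gamma\sum_{j=1}^K\phi(Kt-j+1)\Theta_j,
\end{equation}
with the $\Theta_j$ drawn independently from $\mu_0$, or from $\mu_1$. For small $c_0$, (c4) holds. The first prior is supported on $H_0$. Under the second, the law of large numbers gives $\Delta(F)\ge2\eta_0\gamma\ge\eta_0\gamma+\eta_0\|F\|_\infty$ with probability tending to one. Here $\eta_0>0$ does not depend on $c_0$.

Take standard normal errors, and condition on a design satisfying the first claim of Lemma \ref{ls}. The cells are then independent. The responses in cell $j$ have law $N(\mathcal L\Theta_j,I)$, for a linear map $\mathcal L$ with
$$\|\mathcal L\|_{op}^2\le C\gamma^2n/K\le Cc_0^2K^{-1/M}.$$
Let $p_0,p_1$ be the two mixture densities in this cell relative to $N(0,I)$. Since $p_0+p_1\ge1$, their squared Hellinger distance is at most
$$E_{N(0,I)}(p_0-p_1)^2=\sum_{k\ge M}\frac1{k!}\Big\|\int(\mathcal L\theta)^{\otimes k}d(\mu_0-\mu_1)\Big\|^2\le Cc_0^{2M}/K.$$
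Summing over cells, the total variation distance between the two mixtures is at most $Cc_0^M+o(1)$. Hence $\liminf R_n(\eta_0\gamma)\ge1-Cc_0^M$ for $0\le\eta\le\eta_0$. Taking $M=M(V)$ proves the lower bounds in Theorems \ref{all}(i) and \ref{reg}. Taking $M$ arbitrarily large proves the one in Theorem \ref{all}(ii). \hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{odd}(b).} The half-line has infinite order. For any even $M$, use the construction above for the half-line, with $\phi^2$ in place of $\phi$, to generate a scalar function $f$. Under $\mu_1$ put $F=(f,0,1)$. Points of $V$ with $z>0$ have $x\ge0$, so $\Delta(F)\ge c\gamma$ with probability tending to one. Under $\mu_0$ put $F=(f,\pm f^{3/2},1)$, with independent fair signs on the cells. This function satisfies (c4) and $H_0$. Given $f$ and the design, the chi-square divergence of the second response from pure noise is at most
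$$\cosh(Cn\gamma^3/K)^K-1\le\exp(CK\gamma^2)-1,$$
which tends to zero because $d>1/2$. So the previous total variation bound still holds. The upper bound was shown above for every cone. \hfill$\Box$

\section*{Appendix B: Proof for Theorem \ref{high}}

Put $m=r+1$, $M=2m$ and $\kappa=\sqrt{sq}$. The second term in Theorem \ref{high}(i) is $\rho_M(n/\kappa)$. We split the sample into a fixed number of folds, depending on $r$. Let $S^*$ be a set of size $s$ containing the nonzero rows of $F$. Since $d>1/2$ and $s\log p/n\le\varrho_n^2\to0$,
\begin{equation}\label{room}
\varrho_n^{-1/d}(s\log p+\log n)=o(n).
\end{equation}

\begin{lem}\label{screen}
With probability tending to one, $\|F_{\hat S^c}\|_2\le C\varrho_n$.
\end{lem}
\textbf{Proof of Lemma \ref{screen}.} By (\ref{room}), Lemma \ref{ls} applies to all $A\supset S^*$ with $|A|\le2s$. For such $A$, $\hat\theta(S,A)=\langle f+b+\xi,f+b'+\xi'\rangle$ in $L_2$. Here $f=F_{A\setminus S}$ and $\|b\|_2,\|b'\|_2\le C\varrho_n$. The vectors $\xi,\xi'$ are independent and subGaussian with proxy $v=C/n$, in dimension $D\le Cksq$. Integrating over $\xi'$ and then comparing with a Gaussian vector gives
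\begin{equation}\label{chaos}
Ee^{\lambda\langle\xi,\xi'\rangle}\le Ee^{\lambda^2v\|\xi\|^2/2}\le(1-\lambda^2v^2)^{-D/2},\qquad|\lambda|v<1.
\end{equation}
Therefore, with probability at least $1-Ce^{-x}$,
$$\big|\hat\theta(S,A)-\|f\|_2^2\big|\le\tfrac12\|f\|_2^2+C\{\varrho_n^2+(\sqrt{ksqx}+x)/n\}.$$
Take $x=Cs\log p$ and a union bound over $(S,A)$. The expression in braces is then $O(\varrho_n^2)$. Hence
$$\tfrac12\|F_{\hat S^c}\|_2^2-C\varrho_n^2\le\hat\theta(\hat S,\hat S\cup S^*)\le\max_A\hat\theta(S^*,A)\le C\varrho_n^2.$$
\hfill$\Box$

We condition on $\hat S$ from now on. On a fresh fold of size $n'$, let
$$\hat G_k(t)=\frac1{n'}\sum_i\cK_k(t,T_i)X_{i\hat S}Y_i^T.$$

\begin{lem}\label{moment}
These estimators satisfy (\ref{est}) for every $k$. Moreover, $\Delta_r(G)\ge c\Delta_r(F)-C\|F_{\hat S^c}\|_2$, and the same holds for $\bar\Delta_r$.
\end{lem}
\textbf{Proof of Lemma \ref{moment}.} By (s2) and Leibniz's rule, $G$ satisfies (c4) with another constant. The mean $E\hat G_k$ is its projection on $\cS_k$, which gives the bias bound. For the variance we may take $\Phi$ with entries in $\cS_k$. By (c2), $E[\|\Psi^TX\|^4|T]\le C\|\Psi\|^4$ for any matrix $\Psi$ with at most $2s$ nonzero rows. Together with (c3) and the Cauchy--Schwarz inequality, this gives
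$$E[(X_{\hat S}^T\Phi(T)Y)^2|T]\le C\|\Phi(T)\|^2(1+\|F(T)\|^2),$$
and the variance bound follows. Finally, $\Omega_{\hat S\hat S}(t)$ has eigenvalues at least $L^{-2}$, and $\Omega_{\hat SS^*}(t)$ has bounded operator norm. So for every orthogonal projection $P$,
$$\|G(t)(I-P)\|\ge c\|F(t)(I-P)\|-C\|F_{\hat S^c}(t)\|,$$
which implies both inequalities. \hfill$\Box$

\medskip
For a matrix $x$, let $e_k$ be the $k$th elementary symmetric function of its squared singular values, and let $\tau=\sum_{j>r}\sigma_j^2$. Let $\Pi_k$ be the orthogonal projection that antisymmetrizes the row indices of a $k$-fold Kronecker product. Define
$$B_k(x_1,\ldots,x_{2k})=\langle\Pi_k(x_1\otimes\cdots\otimes x_k),\Pi_k(x_{k+1}\otimes\cdots\otimes x_{2k})\rangle,$$
so that $B_k(x,\ldots,x)=e_k$. Put $\alpha_k=\sqrt{e_k}/a^k$, $\alpha_0=1$ and $\beta_k=\max_{l\le k}\alpha_l$. Given independent estimates $\hat x_i$ of $x$, let $\hat\alpha_k$ be the median of $8m+1$ independent copies of $a^{-k}|B_k(\hat x_1,\ldots,\hat x_{2k})|^{1/2}$. Put $\hat\alpha_0=1$ and $\hat\beta_k=\max_{l\le k}\hat\alpha_l$.

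\begin{lem}\label{wedge}
Let $a>0$ and $\kappa\ge1$ be arbitrary, let $x$ have at most $\kappa^2$ entries, and put $h=\sqrt\tau/a$. The constants below do not depend on the size of $x$.
\begin{itemize}
\item[(i)] For $1\le k\le m$, the function $a^{2k}\beta_k\beta_{k-1}$ controls $B_k$.
\item[(ii)] $\alpha_m^2/(\beta_m\beta_r)\ge c\min(h,h^{2m})$ and $\beta_m/\beta_r\asymp1+h$.
\item[(iii)] Suppose $\|E\hat x_i-x\|\le Ca$ and $\hat x_i$ has covariance at most $Ca^2/\kappa$. Then there is $\Lambda\ge0$ with $E\Lambda^{8m}\le C$ such that $(1+\Lambda)^{-k}\le\hat\beta_k/\beta_k\le1+\Lambda$ for $k\le m$.
\end{itemize}
\end{lem}
\textbf{Proof of Lemma \ref{wedge}.} (i) Suppose the first $k$ arguments contain $k_1$ copies of $x$ and $l_1$ free arguments. Define $k_2,l_2$ likewise for the last $k$. Antisymmetrizing a subset of the indices first does not change $\Pi_k$. So the two sides of the inner product are linear maps of the free tensors, with operator norms at most $\sqrt{e_{k_1}}$ and $\sqrt{e_{k_2}}$. The resulting bilinear form has rank at most $\kappa^{2\min(l_1,l_2)}$. Its norm is thus at most $\sqrt{e_{k_1}e_{k_2}}\,\kappa^{(l_1+l_2)/2}$. As $k_1$ and $k_2$ are not both $k$, we have $\sqrt{e_{k_1}e_{k_2}}\le a^{k_1+k_2}\beta_k\beta_{k-1}$.

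(ii) Extending each set of $k-1$ indices by one more index gives $ke_k\ge\tau e_{k-1}$ for $k\le m$. Every set of $m$ indices contains one above $r$, so $e_m\le\tau e_r$. Thus $v=\alpha_m/\beta_r$ satisfies $c\min(h,h^m)\le v\le h$. The two quantities in (ii) are $\min(v,v^2)$ and $\max(1,v)$.

(iii) Expand each $\hat x_i$ into $x$, bias and noise, and use (i). This gives $E(a^{-2k}B_k(\hat x_1,\ldots,\hat x_{2k})-\alpha_k^2)^2\le C\beta_k^2\beta_{k-1}^2$. For $u\ge0$ and $\lambda\ge1$, the inequality $|u-\alpha_k|>\lambda\beta_{k-1}$ implies $|u^2-\alpha_k^2|>\lambda\beta_{k-1}\beta_k$. So a single copy deviates from $\alpha_k$ by more than $\lambda\beta_{k-1}$ with probability at most $C\lambda^{-2}$. The median does so with probability at most $C\lambda^{-8m-2}$. Put $\Lambda=\max_{1\le k\le m}|\hat\alpha_k-\alpha_k|/\beta_{k-1}$. Then $\hat\beta_k\le(1+\Lambda)\beta_k$ and $\beta_k\le\hat\beta_k+\Lambda\beta_{k-1}$. Induction on $k$ finishes the proof. \hfill$\Box$

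\medskip
\textbf{Proof of the upper bounds.} For (i), use (\ref{W2}) with the estimators $\hat G_k$, the single multilinear form $B_m$, and $w=a^{2m}\beta_m\beta_r$. Apply Lemma \ref{wedge} to $x=G(t)$, with estimates $\hat G_N(t)$ from further folds. Their bias is at most $Ca$ and their covariance is at most $CN/n\le Ca^2/\kappa$. Take $\tilde w=a^{2m}\hat\beta_m\hat\beta_r$ and $\tilde H=\hat\beta_m/\hat\beta_r$. Then Lemma \ref{test} applies with $\Xi=C(1+\Lambda)^{2m}$. Under the null hypothesis $h\equiv0$. If $\Delta_r(F)\ge A(\varrho_n+a\delta)$ with $A$ large, then $\|h\|_2\ge cA\delta$ with probability tending to one, by Lemmas \ref{screen} and \ref{moment}. This proves the upper bound in (i).

For (ii), let $k=\lceil\varrho_n^{-1/d}\rceil$. Let $x$ be the $(\ell+1)ks\times q$ matrix of coefficients of $E\hat G_k$ in an orthonormal basis of $\cS_k$. Apply Lemma \ref{wedge}, now with $\kappa^2=(\ell+1)ksq$ and $a=\varrho_n$. This is allowed because $\kappa/n\le C\varrho_n^2$. Under the null hypothesis $\tau=0$, and in general $\sqrt\tau\ge\bar\Delta_r(G)-C\varrho_n$. The statistic $\hat\beta_m/\hat\beta_r$ is within a factor $O_p(1)$ of $1+\sqrt\tau/\varrho_n$. Rejecting when it is large, and using Lemmas \ref{screen} and \ref{moment}, gives the result. \hfill$\Box$

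\medskip
\textbf{Proof of the lower bounds.} Let $T$ be uniform and let $X\sim N(0,I_p)$ be independent of $T$. By passing to subsequences, we may assume that the same term of the rate is largest for all $n$.

\emph{The term $\rho_M(n/\kappa)$.} Suppose that it is at least $\varrho_n$. Use (\ref{prior}) with $K=\lceil\rho_M(n/\kappa)^{-1/d}\rceil$, $\gamma=c_0K^{-d}$ and standard normal errors. Each $\Theta_j$ is an independent copy of a block diagonal matrix with blocks $b_lu_lv_l^T$, $l\le m$, padded with zeros. Here $u_l$ and $v_l$ are random sign vectors scaled to unit length, of dimensions $s'=\lfloor s/m\rfloor$ and $q'=\lfloor q/m\rfloor$. The vector $b\in\{0,1\}^m$ is uniform among those with an odd number of zeros under the null prior, and among those with an even number under the other prior. The first prior has rank at most $r$ everywhere. The second has $\Delta_r(F)\ge c\gamma$ with probability tending to one.

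By (\ref{room}) and Lemma \ref{ls}, we may condition on a design whose Gram matrices for these covariates have operator norm at most $Cn/K$ in every cell. In one cell, let $g_l$ be the density of the $l$th block of responses given $b_l=1$, relative to pure noise. The two mixture densities are
$$\prod_l\frac{1+g_l}2\mp\prod_l\frac{g_l-1}2.$$
Their sum is at least $2^{1-m}$, so their squared Hellinger distance is at most $\prod_lE_0(g_l-1)^2$, where $E_0$ refers to pure noise. Let $\Gamma$ be the $\phi^2$-weighted Gram matrix of the block, and let $u',v'$ be independent copies of $u,v$. The variables $u^T\Gamma u'$ and $v^Tv'$ are independent and subGaussian, with proxies $\|\Gamma\|_{op}^2/s'$ and $1/q'$. As in (\ref{chaos}),
$$E_0g_l^2=E\exp(\gamma^2u^T\Gamma u'\,v^Tv')\le\Big(1-\frac{\gamma^4\|\Gamma\|_{op}^2}{s'q'}\Big)^{-1/2}\le1+Cc_0^4K^{-1/m}.$$
Summing over cells bounds the squared Hellinger distance by $Cc_0^{4m}$, as required.

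\emph{The term $\varrho_n$.} Now let $s'=s-r$, $q'=q-r$, $k=\lceil\varrho_n^{-1/d}\rceil$ and $\gamma=c_0k^{-d}$. The null distribution has standard normal errors and the constant coefficient $F_0$, equal to $r^{-1/2}I_r$ in the upper left corner and zero elsewhere. The alternative is $F_0+F_1$. To draw $F_1$, choose one row uniformly from each of $s'$ disjoint groups of $\lfloor(p-r)/s'\rfloor$ remaining rows. On cell $j$, fill the last $q'$ columns of these rows with $\pm\gamma\phi(kt-j+1)/\sqrt{s'q'}$, using independent signs. For large $n$, $\bar\Delta_r(F)\ge\Delta_r(F)=\gamma\|\phi\|_2$, so this prior serves for both parts of the theorem.

As in the unknown-variance argument of \cite{itv}, we lower the error variance to offset the signal, and take $\epsilon\sim N(0,I-F_1(T)^TF_1(T))$. Given $T$, the pair $(X,Y-F_0^TX)$ is Gaussian with identity marginal covariances and cross-covariance $F_1(T)$. A Gaussian integral shows that the second moment of the likelihood ratio is
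\begin{equation}\label{second}
E\Big(\int_0^1\det\{I-F_1(t)^TF_1'(t)\}^{-1}dt\Big)^n,
\end{equation}
where $F_1'$ is an independent copy of $F_1$. Condition on the two sets of rows, and let $\nu$ be the size of their intersection. On a cell the determinant equals $\det(I_\nu-H)$, where $H=\theta\phi^2Z'Z^T$, $\theta=\gamma^2/(s'q')$, and $Z,Z'$ are independent $\nu\times q'$ sign matrices. The nuclear norm of $H$ is at most $\gamma^2\nu/s'\le1/2$. Expanding the logarithm gives
$$\det(I-H)^{-1}\le e^{\tr H+\|H\|^2}\le\min\big\{e^{2\gamma^2\nu/s'},\ 1+\tr H+2(\tr H)^2+2\|H\|^2\big\}.$$
If $\varrho_n^2=s\log p/n$, the first bound shows that the conditional value of (\ref{second}) is at most $\exp(Cc_0^2\nu\log p)$.

Otherwise $\gamma^4\asymp c_0^4s^2kq\log p/n^2$. By the second bound, the conditional value is at most the $k$th power of
$$E\exp\{\lambda_1\langle Z,Z'\rangle+\lambda_2\mathcal Q\},\qquad\mathcal Q=\langle Z,Z'\rangle^2+\|Z'Z^T\|^2,$$
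with $0\le\lambda_1\le n\theta/k$ and $\lambda_2=2n\theta^2/k$. Given $Z$, $\mathcal Q$ is a nonnegative quadratic form in $Z'$, with trace at most $2\nu^2q'$ and operator norm at most $2\nu q'$. Also $\lambda_2\nu q'\le Cs\log p/n\to0$. Comparison with Gaussian variables therefore gives $Ee^{2\lambda_2\mathcal Q}\le\exp(8\lambda_2\nu^2q')$. By the Cauchy--Schwarz inequality and (\ref{room}), the conditional value of (\ref{second}) is at most
$$\exp\{k\lambda_1^2\nu q'+4k\lambda_2\nu^2q'\}\le\exp\Big\{\frac{\nu n^2\gamma^4}{ks'^2q'}\Big(1+\frac{8k\nu}n\Big)\Big\}\le\exp(Cc_0^4\nu\log p).$$

In both cases, for small $c_0$, (\ref{second}) is at most $Ep^{\nu/6}$. The variable $\nu$ is binomial with $s'$ trials and success probability $O(s/p)$. So $Ep^{\nu/6}\le\exp(Cs^2p^{-5/6})\to1$ by (s3), and the total variation distance between the null distribution and the mixture tends to zero. \hfill$\Box$

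\end{document}
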